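# How Confident Is the Min-Max Batch Learner? Lower Bounds under Log-Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fogel and Feder showed that for two-group classes of VC dimension d, the min-max batch learner has regret O(d log N/(Nδ)) with probability 1−δ, and suggested that the dependence on δ can be improved. We bound the possible improvement in the worst case over classes, for binary labels, i.i.d. features with a known distribution, a fixed true hypothesis and large N. With unrestricted label probabilities, there is a class of VC dimension one on which the unique min-max learner has constant regret with probability Ω(log N/N). Let a=(d/N)log(N/d), where d≤N/log³N. With label probabilities in [η,1−η] for a fixed 0<η≤1/4, the worst-case regret at confidence 1−δ is of order exactly min{a/δ, √a}, for δ between exp(−N√a) and a small constant. The lower bound also holds for η=0.**

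## I. Introduction

The min-max learner of Fogel and Feder [1] is the Bayes mixture under a least favorable prior. No learner has a smaller worst-case expected regret. A learner is trained only once, however, so it also matters how often the training set leads to a poor predictor.

### A. Previous Results

In a two-group class, a hypothesis splits the features into two groups and gives each group a label probability. For VC dimension d, the expected regret is O(d log N/N) [1]. Markov's inequality then gives the PAC bound O(d log N/(Nδ)), see [1, (21)]. Section VI-A of [1] notes that this bound does not vanish for δ∼1/N, where empirical risk minimization still converges, and expresses the belief that it can be improved.

Later work gave matching leave-one-out bounds for individual sequences [2], and logarithmic sequential regret for an unknown feature distribution [3]. These results do not concern the tails of the min-max learner, for which we know of no bound beyond [1].

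The closest negative result is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [4]. They showed that Markov's inequality is tight for some one-inclusion graph algorithms in classification. Audibert [5] showed that progressive mixtures have large deviations in misspecified aggregation. Modified mixtures with good high-probability guarantees are given in [6].

### B. Main Contributions

We work in the i.i.d. setting of [1, Section V-A], with a fixed true hypothesis and label probabilities in [η,1−η], where 0≤η≤1/4. Let a=(d/N)log(N/d). For large N and d≤N/log³N, we prove the following about the min-max learner.

1. For η=0 and d=1, its regret can exceed an absolute constant with probability Ω(log N/N). In particular, it need not vanish at δ=1/N (Theorem 1).
2. For every η and every δ below an absolute constant, its regret at confidence 1−δ can be Ω(min{a/δ,√a}). Thus Markov's inequality is tight down to δ=√a (Theorem 2).
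3. For η>0 and δ≥exp(−N√a), the second bound is sharp up to a factor depending on η (Theorem 3).

The examples depend on N, and the second also depends on δ. The least favorable prior is never computed. We use only the fact that it is carried by hypotheses of maximal expected regret.

### C. Paper Outline

Section II defines the problem and Section III bounds the least favorable prior from below. Sections IV–VI prove the three theorems. Section VII compares them with earlier results, and Section VIII lists open questions.

## II. Formal Problem Definition

### A. Two-Group Classes

An *instance* consists of a finite set $\mathcal X$, a known distribution μ with full support on it, and a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most d. We identify h with the set on which it equals 1.

Fix 0≤η≤1/4. The set Θ consists of all θ=(h,p) with $h\in\mathcal H$ and $p=(p_0,p_1)\in[\eta,1-\eta]^2$. The unrestricted class of [1] has η=0. Under $P_\theta$, the pairs $Z_t=(X_t,Y_t)$ are i.i.d., with $X_t\sim\mu$ and
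$$P_\theta(Y_t=1\mid X_t=x)=f_\theta(x):=p_{h(x)}.$$

Put n=N−1. A learner maps the training set $S=Z^n$ to a function $q_S:\mathcal X\to[0,1]$. Its regret and expected regret are
$$D(\theta,q_S)=\sum_x\mu(x)\,\mathrm{kl}(f_\theta(x),q_S(x)),\qquad R(\theta)=E_\theta D(\theta,q_S),$$
where kl is the binary divergence in nats. Let $R^*=\min_q\max_\theta R(\theta)$.

Throughout, 1≤d≤N/log³N and N exceeds an absolute constant. Hence
$$a:=\frac dN\log\frac Nd=o(1),\qquad Na\ge\log N,\qquad a\log N\le\sqrt a.$$
The letters c and C denote positive absolute constants that may change from line to line. The norm ‖·‖ is that of L²(μ), and |p−p′| is the maximum norm.

We often use $2(u-v)^2\le \mathrm{kl}(u,v)\le (u-v)^2/(v(1-v))$, and the data processing bound
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2.\tag{1}$$

### B. The Min-Max Learner

Let the prior w maximize $I(\theta;Z_N\mid Z^{N-1})$. By the minimax theorem, the maximum equals R* [1]. Let m be the law of the data when θ∼w, and let π(·|S) be the posterior.

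**Lemma 1.** *The min-max learner is unique and equals $q_S=\int f_{\theta'}\,d\pi(\theta'|S)$. It satisfies*
$$R(\theta)\le R^*\ \text{for all }\theta,\qquad R(\theta)=R^*\ \text{for }w\text{-almost all }\theta.\tag{2}$$
*Moreover, $NR^*\le I(\theta;Z^N)\le CNa$.*

*Proof.* Any min-max learner forms a saddle point with w. This gives (2), and shows that $q_S$ is the posterior mean whenever m(S)>0.

The constant hypothesis 1/2 has finite expected regret, so $0<q_S(x)<1$ for all S and x. Thus m(S)>0 implies m(S,z)>0 for every z. By exchangeability, positivity survives the replacement of any entry of S. Hence m>0 everywhere, which gives uniqueness.

The terms $I(\theta;Z_t|Z^{t-1})$ are nonincreasing [1, (9)], so $NR^*\le I(\theta;Z^N)$. Given the features, the labels' law depends only on p and on the restriction of h to those features. Given that restriction, the two counts of ones are sufficient for p. Sauer's lemma gives $I(\theta;Z^N)\le d\log(eN/d)+2\log(N+1)$. □

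From now on $q_S$ is this learner. Our object of study is
$$\varepsilon_\eta(N,d,\delta)=\inf\{\varepsilon:\ P_\theta(D(\theta,q_S)>\varepsilon)\le\delta\text{ for all instances and all }\theta\}.$$
Markov's inequality gives $\varepsilon_\eta\le Ca/\delta$.

We write θ′=(h′,p′) for a draw from π(·|S), and $P_w$ for the joint law of all variables when θ∼w. Under $P_w$, the triples (θ,S,θ′) and (θ′,S,θ) have the same law. We call this *posterior symmetry*.

## III. Redundancy of the Min-Max Mixture

Let $F(\theta)=\mathrm{KL}(P_\theta\|m)$, computed on N observations. We bound the slope of F by the expected regret. A similar link between risk and the gradient of the log-marginal is classical for Gaussian location models, see [7].

For u∈[t,1−t] and v∈(0,1),
$$|\operatorname{logit}u-\operatorname{logit}v|\le C\left(\sqrt{\mathrm{kl}(u,v)/t}+\mathrm{kl}(u,v)/t\right).\tag{3}$$
Indeed, as a function of s=logit v−logit u, the divergence is convex and has its minimum 0 at s=0. Its second derivative is v(1−v)≥ct for |s|≤1. It is therefore at least ct·min(s²,|s|).

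**Lemma 2.** *Let $\theta_t=(h,p(t))$, with p(t) affine in t, and put $f_t=f_{\theta_t}$. Wherever $p(t)\in(0,1)^2$,*
$$\frac{d}{dt}F(\theta_t)=N\,E_{\theta_t}\sum_x\mu(x)\dot f_t(x)\,[\operatorname{logit}f_t(x)-\operatorname{logit}q_S(x)].\tag{4}$$
*Furthermore, $F(\theta)\le CN\sqrt a$ for every θ.*

*Proof.* By exchangeability, the derivative equals
$$N\sum_{S,z}P_{\theta_t}(S)\dot P_{\theta_t}(z)\left[\log\frac{P_{\theta_t}(S)}{m(S)}+\log\frac{P_{\theta_t}(z)}{m(z|S)}\right].$$
The first logarithm contributes nothing, because $\sum_z\dot P_{\theta_t}(z)=0$. The second gives (4).

Now take $f_t=(1-t)f_\theta+t/2$, with values in [t/2,1−t/2]. For t≥1/N, (3) bounds the absolute derivative by $CN(\sqrt{R^*/t}+R^*/t)$.

For t<1/N we have $P_{\theta_t}(S)\le(1-1/N)^{-n}P_{\theta_{1/N}}(S)\le eP_{\theta_{1/N}}(S)$. Also $|\operatorname{logit}f_t-\operatorname{logit}f_{1/N}|\le2\log(2/t)$. Applying (3) to $f_{1/N}$ bounds the absolute derivative by $CN(\log(2/t)+NR^*)$.

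F is continuous because m>0. Integrating, F(θ) differs from its value at the constant hypothesis 1/2 by at most
$$C(N\sqrt{R^*}+NR^*\log N+\log N)\le CN\sqrt a.$$
The claim follows since $\min F\le\int F\,dw=I(\theta;Z^N)\le CNa$. □

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let U⊆Θ and $\zeta\le e^{-C_0N\sqrt a}$. Suppose an event E determined by S has $P_\theta(E)\ge1-\zeta$, and has probability at most ζ under every hypothesis outside U. Then*
$$w(U)\ge\tfrac14e^{-F(\theta)}\ge e^{-CN\sqrt a}.$$

*Proof.* By (1) and Lemma 2,
$$w(U)+\zeta\ge m(E)\ge e^{-(F(\theta)+\log2)/(1-\zeta)}=(\tfrac12-o(1))e^{-F(\theta)}.$$
For large $C_0$, we have $\zeta=o(e^{-F(\theta)})$. □

## IV. Constant Regret with Unrestricted Label Probabilities

**Theorem 1.** *Let η=0. For every large N there are an instance of VC dimension one and a hypothesis θ such that*
$$P_\theta\big(D(\theta,q_S)\ge c\big)\ge c\,\frac{\log N}{N}.$$

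In the example, every h contains the same very rare feature. For $p_0$ above 1/2, the hardest choice of $p_1$ is 0, and the prior nearly excludes all other choices. A single label 1 at the rare feature then overrules the remaining data.

*Proof.* Let $\beta=10^{-5}$, $k=\lfloor(\log N)/25\rfloor$ and $M=\lceil N/(\gamma\log N)\rceil$, where γ is a small absolute constant. Take
$$\mathcal X=\{0,1,\dots,M\},\qquad h_i=\{0,i\}\quad(1\le i\le M).$$
Call 1,…,M *leaves*. Put $\mu(0)=\beta^2/(NM)$, and give each leaf mass $\kappa=(1-\mu(0))/M$.

The Bayes risk is concave in the prior. We may therefore take w invariant under permutations of the leaves and under $p\mapsto(1-p_0,1-p_1)$. The expected regret of $(h_i,p)$ does not depend on i, and we write it $R(p_0,p_1)$.

Let T be the fraction of ones in S. Its mean is within 2/M of $p_0$, so Hoeffding's inequality gives $P_\theta(|T-p_0|>1/20)\le e^{-N/300}$. By posterior symmetry,
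$$P_w(|p_0-p_0'|>1/10)\le2e^{-N/300}.\tag{5}$$

Let $U=\{\theta:1/2+\beta\le p_0\le3/4\}$. The first three steps prove
$$W:=\int_Up_1\,dw\le e^{-N/400}.\tag{6}$$

*Step 1: The true leaf is hidden.* Fix $p_0\in[1/2+\beta,3/4]$ and write t for $p_1$. Let $P^0$ be the law of S in which feature 0 always has label 0 and every leaf has label probability $p_0$. The likelihood ratio at leaf i and its average are
$$\Lambda_i(t)=\prod_{s\le n:\,X_s=i}\left(1+(t-p_0)\frac{Y_s-p_0}{p_0(1-p_0)}\right),\qquad\bar\Lambda=\frac1M\sum_i\Lambda_i.$$
Let $G_0$ be the event that both of the following hold:

- (i) Each leaf appears at most k times in S, and at least √N leaves do not appear.
- (ii) As a polynomial in $t-p_0$, $\bar\Lambda$ has all nonconstant coefficients at most $N^{-1/4}$ in absolute value.

A given leaf appears more than k times with probability at most $(eN\kappa/(k+1))^{k+1}\le N^{-8}$, if γ is small enough. The number of absent leaves has mean at least $N^{0.9}$, and changing one observation changes it by at most one. By a union bound and McDiarmid's inequality, (i) fails with probability at most $N^{-6}$.

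Under (i), the absolute coefficients of each $\Lambda_x$ sum to at most $5^k\le N^{1/10}$. Let $\theta=(h_i,(p_0,t))$ and condition on the features. For x≠i, the coefficients of a given positive degree are independent and centered. By Hoeffding's inequality, their sum exceeds $MN^{-1/4}/2$ in absolute value with probability at most $2\exp(-MN^{-7/10}/8)$. Leaf i adds at most $N^{1/10}$ to the sum.

Hence $G_0^c$ lies in an event of probability at most $2N^{-6}$ that does not depend on the labels in $h_i$. Call an observation (x,1) with $x\in h_i$ a *hit*. We obtain
$$P_\theta(G_0^c,\ Z^N\text{ contains a hit})\le2N^{-5}t.\tag{7}$$

Let G be the event that $G_0$ holds and S does not contain (0,1). The same argument gives $P^0(G)=1-o(1)$. On G, for all t∈[0,1],
$$|\bar\Lambda-1|,\ |\bar\Lambda'|\le k^2N^{-1/4},\qquad|\Lambda_i|,\ |\Lambda_i'|\le kN^{1/10}.\tag{8}$$

*Step 2: Comparison with $p_1=0$.* Put $s_i=\operatorname{logit}p_0-\operatorname{logit}q_S(i)$, and
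$$L=\mu(0)\,\mathrm{kl}(0,q_S(0))+\kappa\sum_{x=1}^M\mathrm{kl}(p_0,q_S(x)),$$
$$L_i(t)=L+\kappa\,\mathrm{kl}(t,p_0)+\kappa(t-p_0)s_i.$$
Thus $L_i(t)\ge0$ is L with $p_0$ replaced by t in the term x=i. Define
$$\Phi(t)=E^0\Big[\frac1M\sum_i\Lambda_i(t)L_i(t);\,G\Big].$$

Φ(0) is the contribution of G to $R(p_0,0)$, so Φ(0)≤R*. In $M^{-1}\sum_i\Lambda_i(0)L_i(0)$, every term of L has weight at least $\bar\Lambda(0)-kN^{1/10}/M\ge1/2$. Therefore $E^0[L;G]\le2R^*$. By (3), it follows that $E^0[M^{-1}\sum_i|s_i|;G]\le C\sqrt{R^*}$.

Convexity gives
$$\mathrm{kl}(t,p_0)-\mathrm{kl}(0,p_0)\le-t\operatorname{logit}p_0\le-4\beta t.$$
Apply (8) to the three terms of $L_i$. Since R*=O(κ) by Lemma 1,
$$\begin{aligned}\Phi(t)-\Phi(0)&\le t\left[-(4-o(1))\beta\kappa+Ck^2N^{-1/4}(R^*+\kappa)+C\kappa kN^{1/10}\sqrt{R^*}\right]\\&\le-3\beta\kappa t.\end{aligned}\tag{9}$$

Let ℓ be the log-loss of $q_S$ on $Z_N$. We split $R(p_0,t)$ into three parts, using $\mathrm{kl}(t,v)\le\mathrm{kl}(0,v)+t\log(1/v)$.

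- On G we have $P_\theta(S)\le\Lambda_i(t)P^0(S)$. After averaging over i, this part is at most $\Phi(t)+E_\theta[\ell;G,Z_N=(0,1)]$.
- If S∉G contains no hit, its probability is no larger than at t=0. Its regret exceeds that at t=0 by at most $E_\theta[\ell;Z_N\text{ is a hit}\mid S]$.
- If S∉G contains a hit, its regret is at most $E_\theta[\ell\mid S]$.

Adding the parts and using (9),
$$R(p_0,t)\le R(p_0,0)-3\beta\kappa t+E_\theta[\ell;E_1\cup E_2\cup E_3].\tag{10}$$
Here $E_1=\{Z_N=(0,1)\}$, $E_2$ is the event in (7), and $E_3=G_0\cap\{S\text{ contains }(0,1)\}$.

*Step 3: Proof of (6).* By (2), $R(p_0,p_1)\ge R(p_0,0)$ for w-almost all θ. Integrating (10) over U gives
$$3\beta\kappa W\le E_w[\ell;\ \theta\in U,\ E_1\cup E_2\cup E_3].\tag{11}$$

Let $E_4$ be the event that $\pi(p_0'\notin[0.1,0.9]\mid S)>1/4$. By (5), $P_w(\theta\in U,E_4)\le8e^{-N/300}$.

Suppose (i) holds, and condition the posterior on a value p′ with $p_0'\in[0.1,0.9]$. Each leaf has likelihood ratio at most $10^k\le N^{1/10}$, and each absent leaf has ratio 1. Since w is invariant, each $h_x$ has conditional posterior probability at most $N^{-2/5}$. So, on $G_0\setminus E_4$, both labels receive probability at least 0.07 at every leaf. In that case ℓ≤3 unless $X_N=0$.

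We have $P_\theta(E_3)\le N\mu(0)p_1$. Each of $E_1$ and $E_3\cap\{X_N=0\}$ has probability at most $\mu(0)p_1$. Under $P_w$, the test label has exactly the predicted law, so $E_w[\ell;\ell>N]\le Ne^{-N}$.

In (11), use ℓ≤3 where it applies and truncate ℓ at N elsewhere. With (7), this gives
$$3\beta\kappa W\le(5N\mu(0)+2N^{-4})W+9Ne^{-N/300}\le6\beta^2\kappa W+9Ne^{-N/300},$$
which proves (6).

*Step 4: One observation misleads the learner.* Apply Lemma 3 to the constant hypothesis 1/2 and the event |T−1/2|≤β/2. It gives $w(|p_0-1/2|\le\beta)\ge e^{-o(N)}$. By invariance,
$$V=\{\theta:|p_0-1/2|\le\beta,\ p_1\ge1/2\}$$
has at least half of this mass.

Define a law Q as follows. Draw θ from w conditioned on V, set $Z_1=(0,1)$, draw the rest of S from $P_\theta$, and draw θ′ from the posterior. On $\{\theta\in V,Z_1=(0,1)\}$, its density with respect to $P_w$ is at most $2/(\mu(0)w(V))$. Posterior symmetry gives $P_w(Z_1=(0,1),\theta'\in U)=\mu(0)W$. Hence (5) and (6) yield
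$$Q(p_0'\ge1/2+\beta)\le\frac{2\mu(0)W+4e^{-N/300}}{\mu(0)w(V)}\le e^{-N/500}.$$

Define $\tilde Q$ in the same way, but draw the rest of S from $\tilde\theta=(h,(1/2+2\beta,p_1))$. Then $\mathrm{KL}(\tilde Q\|Q)\le40N\beta^2$. By (1),
$$\tilde Q(p_0'\ge1/2+\beta)\le20000\beta^2+o(1)\le\beta/4.$$
So, with $\tilde Q$-probability at least 1/2, this event has posterior probability at most β/2.

In that case the average of $q_S$ over the leaves is at most 1/2+3β/2+1/M. The average of $f_{\tilde\theta}$ is at least 1/2+2β−1/M. Hence $D(\tilde\theta,q_S)\ge\beta^2/4$.

Thus some fixed $\tilde\theta$ with $p_1\ge1/2$ satisfies $P_{\tilde\theta}(D\ge\beta^2/4,\ Z_1=(0,1))\ge\mu(0)/4$. The learner ignores the order of S, so the same holds at each position. Bonferroni's inequality gives
$$P_{\tilde\theta}(D\ge\beta^2/4)\ge\frac{n\mu(0)}4-(n\mu(0))^2\ge c\,\frac{\log N}N.\qquad\square$$

## V. A Lower Bound across Confidence Levels

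The next example does not rely on label probabilities near 0 or 1.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For 0≤η≤1/4 and $10^4a\le\rho\le c_0\sqrt a$, there are an instance and a hypothesis θ such that*
$$P_\theta\big(D(\theta,q_S)\ge\rho/32\big)\ge c\,a/\rho.$$

We place one easy partition beside many hard ones. By (2), the easy partition must incur the same expected regret as the others. We show that this forces rare, large errors at one feature.

*Proof.* Let r≤1/100 be a small absolute constant. The constants c and C below do not depend on r. We choose r first, then $c_0$, and then take N large.

Let $p^\circ=(1/3,2/3)$, $B_s=\{p:|p-p^\circ|\le s\}$ and $B=B_r$. We write w(B) for w(p∈B). Put $M=\lfloor(N/d)^{1/4}\rfloor$ and
$$\mathcal X=\{u_0,u_1,x_*\}\cup([d]\times[M]).$$
The last part consists of d *rows* of M *leaves*. The class consists of
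$$h_*=\{u_1,x_*\},\qquad h_j=\{u_1\}\cup\{(i,j_i):i\le d\}\quad(j\in[M]^d).$$
A shattered set is either $\{x_*\}$ or a set of leaves in distinct rows, so the VC dimension is d. Let $\Theta_*=\{\theta:h=h_*\}$.

Give $x_*$ mass ρ and each leaf mass α, where
$$N\alpha\max_{p\in B}\mathrm{kl}(p_1,p_0)=(1-r)\log M.$$
Then dα≤Ca≤Cρ, and the leaves have total mass o(1). Split the remaining mass equally between $u_0$ and $u_1$.

Let T be the pair of label frequencies at $u_0$ and $u_1$ in S, with value 1/2 for an unobserved feature. Applying Hoeffding's inequality given the counts, and then averaging over the counts, gives
$$P_\theta(|T-p|>s)\le4e^{-Ns^2/4}\quad\text{for all }\theta\text{ and }s\ge0.\tag{12}$$

*Step 1: The leaves account for almost all of $R^*$.* Put $b=(d/N)\log M=(1/4+o(1))a$.

The add-one rule has expected divergence at most 1/(L+1) after L Bernoulli observations. A group of mass ν has L∼Bin(t−1,ν) observations before time t, and ν·E[1/(L+1)]≤1/t. Hence $I(p;Z_t|Z^{t-1},h)\le2/t$. With $n_0=\lceil N/\log M\rceil$, monotonicity of the information increments gives
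$$R^*\le\frac{I(\theta;Z_{n_0+1}^N|Z^{n_0})}{N-n_0}\le\frac{\log|\mathcal H|+2\log(N/n_0)}{N-n_0}=(1+o(1))b.\tag{13}$$

For the converse we use an area argument of the kind found in [8]. Fix p∈B and let j be uniform. Write
$$\sigma=\alpha\,\mathrm{kl}(p_1,p_0)=(1-\gamma)\frac{\log M}N,\qquad r\le\gamma\le Cr.$$
Erase all observations outside row i. Let $J_t$ be the conditional information about $j_i$ in the t-th observation, given the earlier ones. Then $J_t$ is nonincreasing and $J_t\le\sigma$. Since the rows have independent indices, every learner has average regret at least $J_N$ on row i.

Let $N'=\lceil(1+r^2)(\log M)/\sigma\rceil$. After N′ observations, consider at each leaf the log-likelihood ratio of $p_1$ against $p_0$. At the true leaf its mean is at least (1+r²)log M and its variance is O(log M). At every other leaf its exponential has mean one.

By the inequalities of Chebyshev and Markov, the threshold (1+r²/2)log M identifies $j_i$ with probability 1−o(1). Fano's inequality gives
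$$(1-o(1))\log M\le\sum_{t\le N'}J_t\le N\sigma+(N'-N)J_N.$$
Therefore $J_N\ge\sigma(\gamma-o(1))/(\gamma+r^2)$, and $dJ_N\ge(1-Cr)b$.

With (13), this shows that a/10≤R*≤a for small r. It also shows that, for every p∈B, the expected regret of $(h_j,p)$ *outside the leaves*, averaged over j, is at most Cra.

*Step 2: The prior varies slowly on B.* Let $\bar F(p)$ be the average of $F(h_j,p)$ over j. Apply (3), (4) and the Cauchy–Schwarz inequality, separately on and off the leaves. The leaves have mass o(1), so the slope of $\bar F$ on B is at most $CN\sqrt{ra}$.

Partition B into at most N squares of side at most $N^{-1/2}$. One of them has prior mass at least w(B)/N. For any θ and θ′ whose parameters lie in that square,
$$D(\theta,f_{\theta'})\le C(1/N+\rho+d\alpha)\le C\rho.$$
Jensen's inequality gives $\bar F\le\log(N/w(B))+CN\rho$ on the square. Since log N≤Nρ, some j satisfies
$$F(h_j,p^\circ)\le\log\frac1{w(B)}+Cr^{3/2}N\sqrt a+CN\rho.$$

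Put $\lambda=r^{1/4}N\sqrt a$, and note that λ²/N≤Nρ. For small r and $c_0$, the last two terms above sum to at most λr/8−log 4. Apply Lemma 3 with the event $|T-p^\circ|\le r/16$. By (12),
$$w(B_{r/8})\ge\max\{e^{-\lambda r/8}w(B),\ e^{-CN\sqrt a}\}.\tag{14}$$

*Step 3: Tilting the prior.* Let $g(p)=e^{-\lambda|p-p^\circ|}\mathbf 1\{p\in B\}$. For $U\in\{\Theta,\Theta_*\}$, put $A_U=\int_Ug\,dw$, abbreviated to A and $A_*$. By (14),
$$A\ge e^{-\lambda r/4}w(B),\qquad A\ge e^{-CN\sqrt a}.$$

When $A_U>0$, define $Q_U$ by drawing θ from $g\,dw/A_U$ on U, then S from $P_\theta$, and then θ′ from the original posterior π. Abbreviate these laws to Q and $Q_*$. For $U,V\in\{\Theta,\Theta_*\}$, we claim
$$Q_U(p'\notin B)\le2(A/A_U)e^{-\lambda r/4},\tag{15}$$
$$Q_U(\theta'\in V,\ p'\in B,\ |p-p'|>s)\le5\Big(1+\frac{A_V}{A_U}\Big)e^{16\lambda^2/N-Ns^2/64}.\tag{16}$$

For (15), the event $p\notin B_{r/2}$ has probability at most $e^{-\lambda r/2}w(B)/A_U$. If $p\in B_{r/2}$ and p′∉B, then T is more than r/4 from p or from p′. By (12) and posterior symmetry, this has probability at most $8e^{-Nr^2/64}/A_U$. The two lower bounds on A now give (15).

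For (16), either |T−p|>s/2, or Δ=|T−p′| is at least |p−p′|/2. The first case is covered by (12). In the second, $g(p)\le g(p')e^{2\lambda\Delta}$ and
$$e^{2\lambda\Delta}\mathbf 1\{\Delta>s/2\}\le e^{16\lambda^2/N-Ns^2/64}\,e^{N\Delta^2/8}.$$
Posterior symmetry and (12) give $E_w[e^{N\Delta^2/8}\mid\theta']\le5$. This proves (16).

*Step 4: The easy partition has enough mass.* We show that
$$A_*\ge e^{-CN\rho}A.\tag{17}$$
Define $\tilde Q$ like Q, but draw S from $(h_*,p)$. Then $\mathrm{KL}(\tilde Q\|Q)\le CN\rho$.

Let $G=\{p'\in B,\ |p-p'|^2\le C_1\rho\}$. For a large absolute $C_1$ and small $c_0$, (15), (16) and (1) give $\tilde Q(G^c)\le0.01$.

Since $R(h_*,p)\le a\le10^{-4}\rho$, Pinsker's inequality gives $E_{\tilde Q}|q_S(x_*)-p_1|\le0.01$. Hence $E_{\tilde Q}f_{\theta'}(x_*)\ge0.64$. On $G\cap\{\theta'\notin\Theta_*\}$ we have $f_{\theta'}(x_*)\le0.35$. It follows that $\tilde Q(G,\theta'\in\Theta_*)\ge1/4$.

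By (1), and then by posterior symmetry,
$$e^{-CN\rho}\le Q(G,\theta'\in\Theta_*)\le e^{\lambda\sqrt{C_1\rho}}A_*/A.$$
As λ√ρ≤Nρ, this proves (17).

*Step 5: The posterior must sometimes prefer a wrong partition.* For small $c_0$ and a large absolute $C_2$, (15)–(17) give
$$Q_*(p'\notin B)\le N^{-3},\qquad Q_*(p'\in B,\ |p-p'|^2>C_2\rho)\le N^{-3}.\tag{18}$$
Integrating (16) with $U=V=\Theta_*$, and capping the bound at one, gives
$$E_{Q_*}[|p-p'|^2;\ \theta'\in\Theta_*,\ p'\in B]\le C(\sqrt r\,a+1/N).\tag{19}$$

If π(p′∉B|S)≤1/2, then $q_S$ takes values in [1/8,7/8], so $D(\theta,q_S)\le10\|f_\theta-q_S\|^2$. The opposite event has $Q_*$-probability at most $2N^{-3}$. Even there D≤CN, because every predicted probability is at least $w(B)4^{-N}\ge e^{-CN}$.

For $\theta\in\Theta_*$,
$$\|f_\theta-f_{\theta'}\|^2\le|p-p'|^2+C\rho\,\mathbf 1\{\theta'\notin\Theta_*\}.$$
The law of θ under $Q_*$ is absolutely continuous with respect to w. So (2), Jensen's inequality, (18) and (19) give
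$$a/10\le R^*=E_{Q_*}D\le C\sqrt r\,a+C/N+C\rho\,Q_*(\theta'\notin\Theta_*,\ p'\in B).$$
For small r we conclude that
$$Q_*(\theta'\notin\Theta_*,\ p'\in B)\ge ca/\rho.\tag{20}$$

*Step 6: From posterior mass to a large error.* Let $\pi_-$, $\pi_+$ and $\pi_0$ be the posterior masses of
$$\{\theta'\notin\Theta_*,\,p'\in B\},\qquad\{\theta'\in\Theta_*,\,p'\in B\},\qquad\{p'\notin B\}.$$
Put $O=\pi_-/\pi_+$. By (20), $E_{Q_*}\min(O,1)\ge ca/\rho$.

Condition on θ, the features, and the labels away from $x_*$. If $x_*$ appears L times, its number of ones is K∼Bin(L,v), where $v=p_1\in[0.65,0.68]$. The ratio O is a function of K.

Changing a label at $x_*$ from 0 to 1 multiplies likelihoods by at most 0.55 on the first set, and by at least 1.8 on the second. Hence O(k+1)≤O(k)/3. Let $k_0$ be the largest k with O(k)≥1, or −1 if there is none.

If $k_0\ge(v-0.1)L$, then P(K=k+1)≤2P(K=k) for all $k\ge k_0$. Therefore
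$$E\min(O,1)\le P(K\le k_0)+P(K=k_0)\sum_{l\ge1}2^l3^{1-l}\le7P(O\ge1).$$
Otherwise, Hoeffding's inequality gives
$$E\min(O,1)\le P(K\le(v-0.05)L)+3^{1-L/20}\le4e^{-L/200}.$$
Since L∼Bin(n,ρ), we have $Ee^{-L/200}\le e^{-N\rho/300}\le300/(N\rho)=o(a/\rho)$. Thus $Q_*(O\ge1)\ge ca/\rho$. By (18), this remains true if we also require $\pi_0\le0.01$.

On the resulting event, $q_S(x_*)\le0.52$ while $f_\theta(x_*)\ge0.65$. Pinsker's inequality gives D≥ρ/32. Some fixed θ attains at least the average probability. □

## VI. A Matching Upper Bound for Bounded Label Probabilities

**Theorem 3.** *Let 0<η≤1/4 and 0<δ<1. For every instance and every θ, with $P_\theta$-probability at least 1−δ,*
$$D(\theta,q_S)\le C_\eta\left(\sqrt a+\frac{\log(1/\delta)}N\right),$$
*where $C_\eta$ depends only on η. If θ is instead drawn from w, then √a can be replaced by a.*

*Proof.* We use the testing and prior mass method of [9], with Lemma 3 supplying the prior mass.

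By Haussler's theorem [10], $\mathcal H$ has an s-cover in L¹(μ) of size at most $e(d+1)(2e/s)^d$ for s≤1. Adding a grid for p gives a √a-cover of $\{f_\theta\}$ in L²(μ), contained in the class and of size at most $e^{CNa}$. Let $\hat f$ minimize the empirical squared error over this cover.

For f in the cover, $(Y-f(X))^2-(Y-f_\theta(X))^2$ lies in [−1,1]. Its mean is $\|f-f_\theta\|^2$, and its variance is at most four times its mean. For s≥4a, apply Bernstein's inequality at threshold s/2 to the nearest cover element and to every element with mean above s. A union bound gives
$$P_\theta(\|\hat f-f_\theta\|^2>s)\le e^{CNa-cNs}.\tag{21}$$

Let $s_0$ be a large constant times √a, and let $U=\{\theta':\|f_{\theta'}-f_\theta\|^2\le4s_0\}$. Lemma 3, with the event $\|\hat f-f_\theta\|^2\le s_0$, gives $w(U)\ge e^{-CN\sqrt a}$.

For θ′∈U, the χ²-divergence of one observation under θ from one under θ′ is at most $8s_0/\eta$. By convexity of 1/x,
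$$\sum_S\frac{P_\theta(S)^2}{m(S)}\le\frac{(1+8s_0/\eta)^n}{w(U)}\le e^{C_\eta N\sqrt a}.\tag{22}$$

Posterior symmetry and (21) give $P_w(\|\hat f-f_{\theta'}\|^2>s)\le e^{CNa-cNs}$. For fixed θ, the law of (S,θ′) has density $P_\theta(S)/m(S)$ with respect to its law under $P_w$. By (21), (22) and the Cauchy–Schwarz inequality,
$$\Pr(\|f_{\theta'}-f_\theta\|^2>4s)\le2e^{N\Gamma-cNs},\qquad\Gamma=C_\eta\sqrt a.$$
If θ∼w, no change of measure is needed, and this holds with Γ=Ca.

The posterior probability of this event exceeds s with probability at most $2s^{-1}e^{N\Gamma-cNs}$. Otherwise $\|q_S-f_\theta\|^2\le5s$, and so D≤10s/η. Take s=C(Γ+log(1/δ)/N), and recall that Na≥log N. □

**Corollary.** *There is an absolute constant $\delta_0>0$ such that, for 0<η≤1/4 and $e^{-N\sqrt a}\le\delta\le\delta_0$,*
$$c\min\{a/\delta,\sqrt a\}\le\varepsilon_\eta(N,d,\delta)\le C_\eta\min\{a/\delta,\sqrt a\}.$$
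*The lower bound holds for all $0<\delta\le\delta_0$, and also for η=0.*

*Proof.* The upper bound combines Theorem 3 with Markov's inequality. For the lower bound, take $\rho=\min\{ca/(2\delta),c_0\sqrt a\}$, with the constants of Theorem 2. If $\delta_0$ is small, then $\rho\ge10^4a$, and the failure probability is at least 2δ. □

## VII. Comparison to Previous Results

### A. Empirical Risk Minimization

In [1], the min-max learner is compared with the uniform convergence rate $\sqrt{(d\log N+\log(1/\delta))/N}$ of empirical risk minimization. For fixed d, fixed η>0 and δ=1/N, the Corollary shows that the min-max learner has exactly this slow rate in the worst case.

Other learners do better. For η>0, (21) shows that least squares over a cover has regret $C_\eta(a+\log(1/\delta)/N)$ with probability 1−δ. At δ=1/N this is of order a, against √a for the min-max learner.

For η=0, clipping $\hat f$ to [√a,1−√a] gives regret O(√a) at δ=1/N. By Theorem 1, the min-max learner can have constant regret at that confidence level.

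### B. Other Learners with Heavy Tails

The result of [4] selects a bad algorithm from many that are optimal in expectation up to constants. Here the learner is unique and exactly optimal, so no choice of tie-breaking removes the tail. In [5], negative excess risk offsets large positive deviations. Here the model is well specified and the regret is nonnegative.

## VIII. Conclusions and Future Research Directions

For a fixed hypothesis, the factor 1/δ in the PAC bound of [1] is necessary for $\sqrt a\le\delta\le\delta_0$. For η>0, the bound improves to order √a at smaller δ, down to exp(−N√a), and no further. For η=0, the regret need not vanish at δ=1/N. These lower bounds concern a fixed hypothesis: when η>0 and θ is drawn from the least favorable prior, Theorem 3 gives logarithmic dependence on 1/δ.

Two questions remain open. For η=0 and a≪δ≪√a, our bounds leave a gap between √a and a/δ. Also, our classes were constructed for the purpose, and we do not know whether the threshold class of [1] shows the same behavior.
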